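# Complexity of the Implicit Function Theorem: Complex Continuation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ bounded holomorphic equations $F(t,y)=0$ in $n$ unknowns, with a parameter $t$ in a disc, known only through evaluation. From a solution at $t=1$, a deterministic algorithm keeps the residual below $\varepsilon$ and either reaches $t=0$ or leaves a prescribed bounded region. It chooses its own path in the disc. Its time is polynomial in $n$, in $\log(1/\varepsilon)$, and in the size of the region relative to the margin on which $F$ is bounded. No condition number or genericity hypothesis enters. We deduce polynomial time versions, with small residual, of Rouché's theorem in $\mathbb C^n$ and of Bezout's theorem on any projective variety given by equations and a regular point. For a proper family with regular starting solutions, a randomized variant turns a uniform starting solution into a nearly uniform final one.

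## 1. Introduction.

### 1A. Continuation without the Condition Number.

In Shub–Smale [1996], called Bez IV below, path following is placed in the general setting of the implicit function theorem. An input $a$ moves along a curve of length $L_a$, and a solution of $F(a,y)=0$ is carried along. Section 1D of that paper bounds the number of steps by a constant times $\gamma\mu L_a$. Here $\mu$ is the largest condition number on the path and $\gamma$ controls the higher derivatives. These quantities may be exponentially large in the dimension, or infinite, already for quadratic equations.

We show that over $\mathbb C$ they can be removed, as long as the solution stays bounded and the algorithm may choose the route of the input.

Let $\Delta=\{t\in\mathbb C:|t|<2\}$. Let $\Omega$ be a subset of the ball of radius $R\ge1$ about $0$ in $\mathbb C^n$, and let $\Omega^+$ be the set of points at distance less than $1$ from $\Omega$. Our standing hypothesis is

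$$(*)\qquad F:\Delta\times\Omega^+\to\mathbb C^n\ \text{ is holomorphic and }\ \|F\|\le1 .$$

A map is *given* if a subroutine returns its value at any dyadic point to any requested number of bits. A point is given in the same sense. Time means bit operations, including the writing of queries and the reading of answers. We suppose that $F$ is given and that dyadic points can be tested for membership in $\Omega$. Bounds such as $R$ are part of the input. In the theorems, $\delta,\varepsilon,\eta$ lie in $(0,\frac12]$. The letter $C$ denotes universal constants.

**Theorem A.** *Assume $(*)$. Let $y_0\in\Omega$ be given, with*
$$F(1,y_0)=0,\qquad \Big|\det\frac{\partial F}{\partial y}(1,y_0)\Big|\ge\delta .$$
*A deterministic algorithm follows a path in $F^{-1}(0)$ from $(1,y_0)$ to a point $(t,y)$. Along the path $\partial F/\partial y$ is invertible and the second coordinate stays within $\frac14$ of $\Omega$. The algorithm returns a dyadic $\tilde y$ with $\|\tilde y-y\|\le\varepsilon$ such that either*

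(a) *$|t|\le\varepsilon$ and $\tilde y\in\Omega$, or*

(b) *$\tilde y\notin\Omega$.*

*The number of predictor-corrector steps is at most*
$$C\Big(R+n+\log\frac1\delta+\log\frac1\varepsilon\Big)^2\log^2\frac1\varepsilon .$$
*The point $(t,y)$ is obtained to $b$ bits in time polynomial in $n$, $R$, $\log\frac1\delta$, $\log\frac1\varepsilon$ and $b$.*

**Remarks.** (1) If $\|F\|>\varepsilon$ on $\Delta\times\partial\Omega$, then (b) cannot occur and membership tests are unnecessary. Indeed the path stays in $\Omega$, and the Schwarz lemma keeps it at distance more than $\varepsilon$ from $\partial\Omega$.

(2) Only the starting point is assumed regular. The curve may have exponentially many sheets and branch points, and its points over $t=0$ may be singular. Section 1B removes $\delta$ as well.

(3) If $F$ is bounded by $M$ on the $r$-neighborhood of $\Omega$, rescaling replaces $R$ by $R/r$, and $M$ enters through its logarithm. For polynomial $F$ and a ball $\Omega$ we may take $r=R$. The time is then polynomial in the degree and in $\log R$, so exponentially large solutions are allowed.

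(4) The algorithm need not reach the solution that continuation along the real segment $[0,1]$ would reach. Its predictors have polynomially high order and our constants are very large. We make no claim of practical efficiency.

(5) Hirsch–Smale [1979] gave globally convergent methods for proper maps, without polynomial bounds. Shub [2009] bounded the cost of a homotopy of polynomial systems by its length in the condition metric. Beltrán–Shub [2009] showed that paths exist whose length is logarithmic in the condition numbers of the endpoints. Their construction uses the solution that is being sought. For one polynomial in one variable, logarithmic bounds were obtained by Kim–Martens–Sutherland [2018].

(6) The polynomial time bounds in many variables that we know of are probabilistic and concern special families. For dense systems see Beltrán–Pardo [2011], Bürgisser–Cucker [2011] and Lairez [2017], [2020]. For systems given by evaluation, with unitarily invariant randomness, see Bürgisser–Cucker–Lairez [2023] and Jones–Lee–Rodriguez [2026]. Worst case bounds such as that of Renegar [1989] are exponential in $n$. Theorem A applies to each individual family, algebraic or not.

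(7) The proof, in section 2, uses a number $\Gamma$ made from the condition matrix and its derivatives. A step of size about $1/\Gamma$ is always possible. Out of $\log\Gamma$, the Jacobian determinant and the position we build a function whose mean over the circle of possible steps exceeds its present value by a universal constant. The algorithm climbs this function, which has polynomial range.

(8) Several ingredients are borrowed. Predictors of high order were analyzed in Shub–Smale [1985], and step sizes are read from power series in Telen–Van Barel–Verschelde [2020]. The subharmonicity of $\log\Gamma$ is the idea behind Hartogs's theorem on radii of convergence. Stepping to the boundary of a safe disc is the walk on spheres of Muller [1956], which Binder–Braverman [2012] analyze with subharmonic energy functions.

### 1B. Arbitrary Starting Points and Rouché's Theorem.

If a small residual is accepted along the way, nothing beyond $(*)$ is needed.

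**Theorem B1.** *Assume $(*)$ and let $y_0\in\Omega$ be given. In deterministic time polynomial in $n$, $R$ and $\log\frac1\varepsilon$ one can find $(t,y)\in\Delta\times\Omega^+$ such that either $t=0$ and $y\in\Omega$, or $y\notin\Omega$. This point is joined to $(1,y_0)$ by a path along which*
$$\|F-F(1,y_0)\|\le\varepsilon .$$

Inputs with several coordinates are handled one complex line at a time. Suppose $F(a,y)$ is holomorphic and bounded for $a$ in an open set $\mathcal A\subset\mathbb C^k$. Let $a_0,\dots,a_m$ be inputs such that $\mathcal A$ contains the ball of radius $2\|a_i-a_{i-1}\|$ about each $a_i$. Then $m$ applications of Theorem B1 carry a solution from $a_0$ to $a_m$, or out of $\Omega$. Thus the cost depends on how the input path lies in $\mathcal A$. Its distance to the ill-posed inputs plays no role.

**Theorem B2.** *Let $\Omega$ be open. Let $f_0,f_1:\Omega^+\to\mathbb C^n$ be given holomorphic maps of norm at most $1$, with*
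$$\|f_1-f_0\|\le\|f_0\|\quad\text{and}\quad\|f_0\|\ge\eta\qquad\text{on }\partial\Omega .$$
*From a given zero of $f_0$ in $\Omega$ one can compute $y\in\Omega$ with $\|f_1(y)\|\le\varepsilon$, in deterministic time polynomial in $n$, $R$, $\log\frac1\eta$ and $\log\frac1\varepsilon$. No membership tests are used.*

**Remarks.** (1) Taking $f_1=f_0-a$ and rescaling, we can solve $f_0(y)=a$ to residual $\varepsilon$ for every $\|a\|\le\eta$. This is a global inverse function theorem in polynomial time.

(2) The output lies in the prescribed region. Even for polynomials this would not follow from a method for finding some zero in $\mathbb C^n$, since $\Omega$ may contain an exponentially small share of the zeros.

(3) Some starting information is needed. For integers $a,a_1,\dots,a_n$, consider the equations $y_i^2=y_i$ and $w=\sum a_iy_i-a$ on the polydisc $|y_i|<2$, $|w|<\frac12$. There are no zeros on the boundary, and finding one inside solves the subset sum problem.

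(4) The real situation is different. For Lipschitz maps, Hirsch–Papadimitriou–Vavasis [1989] prove exponential lower bounds for fixed points, and analyticity is unlikely to help. Equilibria of two-action polymatrix games are fixed points of an affine map followed by truncation to a cube. Truncation can be approximated by a polynomial of polynomially bounded degree. A real analogue of Theorem B2 would therefore solve a problem shown to be PPAD-hard by Rubinstein [2018].

### 1C. Bezout's Theorem on a Variety.

A projective variety of dimension $k$ meets any $k$ hypersurfaces. We make this effective for varieties which need not be smooth or complete intersections. It matters here that the path of Theorem A lies exactly on the zero set, so that it cannot pass to an unwanted component.

Let $m=k+\ell+1$. Let $h=(h_1,\dots,h_\ell)$ and $f=(f_1,\dots,f_k)$ be given homogeneous polynomials on $\mathbb C^m$, of degrees between $1$ and $D$, each of modulus at most $1$ on the unit ball. Let $p$ be a given unit vector with $h(p)=0$, and suppose that a specified $\ell\times\ell$ minor of $Dh(p)$ has modulus at least $\delta$. Denote by $X$ the irreducible component of $h^{-1}(0)$ through $p$. It is the cone over a projective variety of dimension $k$, and every irreducible projective variety arises in this way.

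**Theorem C.** *With these data one can compute, to $b$ bits, a unit vector $z\in X$ with $\|f(z)\|\le\varepsilon$. The algorithm is deterministic, and its time is polynomial in $m$, $D$, $\log\frac1\delta$, $\log\frac1\varepsilon$ and $b$.*

The degree of $X$ does not appear. The conclusion is a backward error bound: $z$ is an exact zero on $X$ of the system $f_i-f_i(z)\langle\,\cdot\,,z\rangle^{\deg f_i}$, which is within $\varepsilon$ of $f$ in the unitarily invariant norm of Bez IV. The case $\ell=0$ is that of dense systems, and no point $p$ is needed there.

**Corollary.** *Let $1\le r<\min(m_1,m_2)$. Let $E$ be any space of complex $m_1\times m_2$ matrices of dimension $(m_1-r)(m_2-r)+1$, given by orthonormal linear equations. In deterministic time polynomial in $m_1$, $m_2$, $\log\frac1\varepsilon$ and $b$ one can compute, to $b$ bits, a matrix of rank at most $r$ and Frobenius norm $1$ within distance $\varepsilon$ of $E$.*

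This is the least dimension at which every $E$ contains a nonzero matrix of rank at most $r$. The algebraic methods studied by Faugère–Safey El Din–Spaenlehauer [2013] compute all the solutions. Their number is exponentially large when, for example, $m_1=m_2=2r$.

The results of 1B and 1C are proved in section 3.

### 1D. Probability of Success.

Theorem A selects one solution. With random steps, all solutions are treated nearly alike, at a cost independent of their number. For dense systems, equidistribution of the output of a randomized homotopy was proved by Beltrán–Pardo [2011].

**Theorem D.** *Assume $(*)$, with $\Omega$ open and $F\ne0$ on $\Delta\times\partial\Omega$. Suppose that $F(1,\cdot)$ has zeros in $\Omega$, that $|\det\partial F/\partial y|\ge\delta$ at all of them, and that one of them, chosen uniformly at random, is given. Let $0<\sigma<1$.*

*There is a randomized algorithm, with time polynomial in $n$, $R$, $\log\frac1\delta$, $\log\frac1\varepsilon$ and $\frac1{1-\sigma}$, whose output can be coupled with a random zero $\zeta\in\Omega$ of $F(0,\cdot)$ so that:*

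(a) *$\zeta$ is uniformly distributed over these zeros, counted with multiplicity;*

(b) *with probability at least $\sigma$, the output and $\zeta$ lie in the same connected component of $\{y\in\Omega^+:\|F(0,y)\|\le\varepsilon\}$.*

The proof is in section 4.

## 2. Proof of Theorem A.

We move the parameter to a half-plane. Put
$$G(v,y)=\tfrac1{16}F(e^{-v/5},y/2),$$
and for the rest of the section write $\Omega,R$ for $2\Omega,2R$. Then $G$ is holomorphic, with $\|G\|\le\frac1{16}$, on the set where $\operatorname{Re}v>-3$ and $\operatorname{dist}(y,\Omega)<2$. The lemmas and the proposition below use only this property.

Give $\mathbb C\times\mathbb C^n$ the norm $\max(|v|,\|y\|)$, and set
$$P=\{\operatorname{Re}v\ge-1\}\times\Omega,\qquad G_y=\partial G/\partial y,\qquad J=\det G_y .$$
By Cauchy's estimates, $\|G\|$, $\|DG\|$ and $\|D^2G\|$ are at most $1$ within distance $\frac32$ of $P$. All singular values of $G_y$ are at most $1$ there, so
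$$|J|\le1,\qquad\|G_y^{-1}\|\le1/|J| .$$
Cauchy's estimate applied to $J$ gives $\|DJ\|\le2$ within distance $1$ of $P$.

**Lemma 1.** *Let $0<\kappa\le1$. Suppose $x'=(v',y')$ is within $\frac34$ of $P$, with $|J(x')|\ge\kappa/2$ and $\|G(x')\|\le\kappa^2/100$. Then*
$$N(y)=y-G_y(x')^{-1}G(v',y)$$
*is a $\frac14$-contraction of the closed ball of radius $\kappa/8$ about $y'$. Its fixed point $y^*$ is the only zero of $G(v',\cdot)$ in that ball, and*
$$\|y^*-y'\|\le\kappa/30,\qquad|J(v',y^*)-J(x')|\le\kappa/15 .$$
*If $x'$ depends holomorphically on a parameter, so does $y^*$.*

*Proof.* On the ball, $\|DN\|\le(2/\kappa)(\kappa/8)=\frac14$. Also $\|N(y')-y'\|\le\kappa/50$. So $N$ maps the ball into itself and $\|y^*-y'\|\le\frac43\cdot\frac\kappa{50}$. The bound on $J$ follows from $\|DJ\|\le2$. The iterates $N^j(y')$ are holomorphic in the parameter and converge uniformly. □

Let $Z$ be the set of points $x=(v,y)$ within $\frac12$ of $P$ with $G(x)=0$ and $J(x)\ne0$. Through $x\in Z$ passes a local branch $x(\tau)=(v+\tau,y(\tau))$ of $G^{-1}(0)$. Expand
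$$w_x(\tau)=\Big(\tau,\ y(\tau),\ \frac{J(x(\tau))}{J(x)}\Big)=w_x(0)+\sum_{k\ge1}a_k(x)\tau^k ,$$
and measure the coefficients $a_k(x)\in\mathbb C^{n+2}$ in the Euclidean norm. The middle part of $a_1$ is the condition matrix of Bez IV.

Fix an integer $U\ge1$, and put
$$d=3U+10,\qquad W_k=400^{\max(0,\,k-d)} .$$
Define
$$\Gamma(x)=\sup_{k\ge1}\Big(\frac{\|a_k(x)\|}{W_k}\Big)^{1/k},\qquad g=\log\Gamma,\qquad u=-\log|J| .$$
We have $u\ge0$, and $g\ge0$ because $\Gamma\ge\|a_1\|\ge1$. The choice of $d$ ensures that
$$2^{-d}\le|J(x)|^2/100\qquad\text{whenever }u(x)\le U+1. \tag{1}$$

**Lemma 2.** *Let $x\in Z$ and $\kappa=|J(x)|$.*

(a) *The branch extends to $|\tau|\le\kappa^2/100$, and $g(x)\le2u(x)+5$.*

(b) *If $u(x)\le U+1$, the branch extends to $|\tau|\le1/(10\,\Gamma(x))$, and the supremum defining $\Gamma(x)$ is attained at some $k<2d$.*

*On both discs,*
$$\|y(\tau)-y\|\le\tfrac14,\qquad\Big|\frac{J(x(\tau))}{J(x)}-1\Big|\le\tfrac14,\qquad\|w_x(\tau)-w_x(0)\|\le\tfrac12. \tag{2}$$

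*Proof.* In both cases $|\tau|\le\frac1{10}$, so the third inequality in (2) follows from the first two.

(a) At $x'=(v+\tau,y)$ we have $\|G(x')\|\le|\tau|$ and $|J(x')-J(x)|\le2|\tau|\le\kappa/50$. Lemma 1 gives the branch and (2). By Cauchy's estimate, $\|a_k\|\le(100/\kappa^2)^k$. Hence $\Gamma\le100/\kappa^2$.

(b) Let $p(\tau)$ be the Taylor polynomial of $x(\tau)$ of degree $d$. For $k\le d$ we have $\|a_k\|\le\Gamma^k$. So for $|\tau|\le1/(5\Gamma)$ the point $p(\tau)$ is within $\sum_{k\ge1}5^{-k}=\frac14$ of $x$. On that disc $G\circ p$ and $J\circ p$ are holomorphic and bounded by $1$.

Now let $|\tau|\le1/(10\Gamma)$. Since $G\circ p$ vanishes to order at least $d+1$ at $0$, the Schwarz lemma and (1) give
$$\|G(p(\tau))\|\le2^{-d-1}\le\kappa^2/100 .$$
Through order $d$, the Taylor coefficients of $J\circ p$ agree with those of $J(x(\tau))$, so the $k$-th is at most $\kappa\Gamma^k$ in modulus. Beyond order $d$ it is at most $(5\Gamma)^k$. Therefore
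$$|J(p(\tau))-J(x)|\le\frac\kappa9+2^{-d}\le\frac\kappa9+\frac\kappa{100}.$$
Lemma 1 applies at $p(\tau)$. It gives a holomorphic solution which equals $y$ at $\tau=0$, and so extends the branch. The first two inequalities in (2) hold because $\frac19+\frac1{30}<\frac14$ and $\frac19+\frac1{100}+\frac1{15}<\frac14$.

Finally, Cauchy's estimate now gives $\|a_k\|\le(10\Gamma)^k$ for every $k$. If $k\ge2d$ then $W_k\ge20^k$, and the $k$-th term of the supremum is at most $\Gamma/2$. □

Call $x\in Z$ *good* if it is within $\frac14$ of $P$ and $u(x)\le U$. For good $x$ put
$$\rho=\frac1{20\,\Gamma(x)} .$$
By (2), every $x(\tau)$ with $|\tau|\le2\rho$ lies in $Z$ and has $u\le U+1$. Thus both parts of Lemma 2 apply at these points too. We write $u(\tau)$, $g(\tau)$ and so on for the values at $x(\tau)$.

**Lemma 3.** *Let $x$ be good. On the disc $|\tau|\le\frac32\rho$, the function $u$ is harmonic, $g$ is subharmonic, and $y,u,g$ are Lipschitz with constant $C/\rho$.*

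*Proof.* Put $q(\tau)=J(x(\tau))/J(x)$, so that $\frac34\le|q|\le\frac54$. Then $u=u(0)-\log|q|$ is harmonic.

The vector $a_k(\tau)$ is obtained from $w_x^{(k)}(\tau)/k!$ by dividing the last coordinate by $q(\tau)$. It is therefore holomorphic in $\tau$, and
$$\frac45\,\frac{\|w_x^{(k)}(\tau)\|}{k!}\le\|a_k(\tau)\|\le\frac43\,\frac{\|w_x^{(k)}(\tau)\|}{k!}. \tag{3}$$
By Lemma 2(b), $g$ is the maximum of the finitely many subharmonic functions
$$g_k=\frac1k\log\frac{\|a_k\|}{W_k},\qquad1\le k<2d .$$
So $g$ is subharmonic. It is continuous because $g\ge0$.

From (2), (3) and Cauchy's estimate on discs of radius $\rho/2$ we get $\|a_k(\tau)\|\le(2/\rho)^k$, and hence $\Gamma(\tau)\le2/\rho$. Both $\|y'\|$ and $|\nabla u|=|q'/q|$ are at most $\|a_1(\tau)\|\le\Gamma(\tau)$. This settles $y$ and $u$.

Differentiating $a_k$ gives
$$\|a_k'\|\le(k+1)\|a_{k+1}\|+|q'/q|\,\|a_k\| .$$
At a point where $g_k=g$ we have $\|a_k\|=W_k\Gamma^k$ and $\|a_{k+1}\|\le400\,W_k\Gamma^{k+1}$. The function $g_k$ is smooth near such a point, and at the point itself
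$$|\nabla g_k|\le\frac{400(k+1)+1}{k}\,\Gamma(\tau)\le\frac{1602}\rho .$$
The maximum $g$ thus has Lipschitz constant at most $1602/\rho$. □

Define
$$\Phi(x)=(\operatorname{Re}v)^2+\|y\|^2+u(x)^2+g(x)^2 ,$$
and let $\mathbb M$ denote the mean over the circle $|\tau|=\rho$. The following estimate is the main point. The gain does not shrink when $\rho$ is small.

**Proposition.** *There is a universal constant $c_1>0$ such that, for every good $x$,*
$$\mathbb M\,\Phi(x(\tau))\ge\Phi(x)+c_1 .$$

*Proof.* The functions $\operatorname{Re}v$, $y$ and $u$ have the mean value property. The first three terms of $\Phi$ therefore increase in the mean by
$$\tfrac12\rho^2+\mathbb M\|y(\tau)-y\|^2+\mathbb M(\operatorname{Re}\log q)^2 .$$
Since $\log q$ is holomorphic and vanishes at $0$, the last term equals $\frac12\mathbb M|\log q|^2$. Since $|q-1|\le\frac14$, we have $|\log q|\ge\frac56|q-1|$. So the increase is at least $\frac13\mathbb M\|w_x(\tau)-w_x(0)\|^2$.

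For the fourth term, write
$$g^2-g(0)^2=(g-g(0))^2+2g(0)(g-g(0)).$$
The second summand has nonnegative mean, because $g(0)\ge0$ and $g$ is subharmonic. With Parseval's identity we obtain
$$\mathbb M\Phi-\Phi(x)\ \ge\ \frac13\sum_{k\ge1}\|a_k(x)\|^2\rho^{2k}+\mathbb M\,(g-g(0))^2. \tag{4}$$

Write $\Gamma=\Gamma(x)$. Suppose first that $\Gamma(\tau)\ge\frac{40}{39}\Gamma$ at some point of the circle. There $g-g(0)\ge\frac1{40}$. By Lemma 3, $g-g(0)\ge\frac1{80}$ on an arc whose angle is a universal constant. The last term of (4) is then bounded below.

Suppose instead that $\Gamma(\tau)\le\frac{40}{39}\Gamma$ on the whole circle. Choose $k$ with $\|a_k(x)\|=W_k\Gamma^k$. For $1\le j\le k$, the coefficient of $\tau^{k-j}$ in $w_x^{(j)}(\tau)/j!$ is $\binom kja_k(x)$. Cauchy's estimate and (3) give
$$\binom kjW_k\Gamma^k\rho^{k-j}\le\frac54\,W_j\Big(\frac{40}{39}\Gamma\Big)^j .$$
As $W_j\le W_k$ and $\Gamma\rho=\frac1{20}$, it follows that
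$$\binom kj\Big(\frac1{20}\Big)^{k-j}\Big(\frac{39}{40}\Big)^j\le\frac54 .$$
This also holds for $j=0$. Summing over $j$ yields
$$\Big(\frac{41}{40}\Big)^k\le\frac54(k+1).$$
Hence $k$ is at most a universal constant $k_0$, and the first term on the right of (4) is at least $\frac13\,20^{-2k_0}$. □

We next check that a step can be computed. Say that $x=(v,y)\in Z$ is *held* if $v$ is available to any precision in polynomial time and we have stored a dyadic $\tilde y$ with $\|\tilde y-y\|\le2^{-d}$.

**Lemma 4.** *Let $x\in Z$ be held, with $u(x)\le U+1$. Then $y$, $u(x)$, $\Gamma(x)$ and $a_1(x),\dots,a_{2d}(x)$ can be computed to $b$ bits in time polynomial in $n$, $U$, $b$ and the size of the stored data. If $x$ is good and $\tau$ is given with $|\tau|\le2\rho$, then $y(\tau)$ can be computed within the same bound.*

*Proof.* Difference quotients give $G_y$ to any precision, since $\|D^2G\|\le1$. They also give $J$. All matrices to be inverted have inverse of norm at most $2e^{U+1}$. So the maps $N$ of Lemma 1 can be evaluated in polynomial time. They contract by $\frac14$, so $O(b)$ iterations, each with error much smaller than $2^{-b-d}$, give their fixed points to $b$ bits.

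By (1), Lemma 1 applies at $(v,\tilde y)$ with $\kappa=|J(x)|$. By uniqueness, its fixed point is $y$. The construction in Lemma 2(a) then evaluates $w_x(\tau)$ to any precision for $|\tau|\le2^{-d}$.

On that disc (2) holds, so $\|a_j\|\le2^{dj}$. Let $0<k^2s\le2^{-d-1}$. The divided difference of $w_x$ at $0,s,\dots,ks$ differs from $a_k$ by at most
$$\sum_{j>k}2^{dj}(k^2s)^{j-k}\le2k^2s\,2^{d(k+1)} .$$
It amplifies errors in the values by at most $(2/s)^k$. For $k\le2d$, polynomially many bits therefore suffice.

By Lemma 2(b) these coefficients determine $\Gamma$. The dependence is Lipschitz because $\Gamma\ge1$. They also determine the predictor $p(\tau)$, and Lemma 1 corrects it to $x(\tau)$. □

*Proof of Theorem A.* Let $x_0$ be the starting point, at which $v=0$. We have $|J(x_0)|\ge\delta/32^n$. Choose integers $T$ and $L$, of the least possible order, with
$$T\ge5\log\frac1\varepsilon,\qquad L\ge\max\Big(10,\ R,\ T,\ \log\frac{32^n}\delta\Big).$$
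Put
$$U=4L(T+2),\qquad A=18(U+1),\qquad K=2AL,$$
and
$$\Psi=\Phi-Au+K\operatorname{Re}v .$$
The point $x_0$ is good, and $\Psi(x_0)\ge-AL$.

At a held point $x$ the algorithm stops if $\tilde y\notin\Omega$ or $\operatorname{Re}v\ge T$. Otherwise it takes a step. We show by induction that in this case $x$ is good and $\operatorname{Re}v\ge-1$, and that the step raises $\Psi$ by at least $c_1/2$.

*The step.* Since $u$ and $\operatorname{Re}v$ are harmonic, the Proposition gives a point of the circle $|\tau|=\rho$ at which $\Psi\ge\Psi(x)+c_1$. By Lemmas 2(a) and 3, $\Psi$ has Lipschitz constant $CK/\rho$ on $|\tau|\le\frac32\rho$. Take $O(K)$ dyadic points in this disc, spaced so closely along the circle that one of them has $\Psi\ge\Psi(x)+\frac34c_1$. Evaluate $\Psi$ at each of them with error at most $c_1/8$, and move to one with the largest computed value. The new point $x'=(v',y')$ satisfies
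$$\Psi(x')\ge\Psi(x)+c_1/2 .$$

*The induction.* Write $u'=u(x')$. By (2),
$$u'\le U+1,\qquad|\operatorname{Re}v'|\le T+1,\qquad\|y'\|\le R+1 .$$
By Lemma 2(a), $g(x')^2\le8u'^2+50$. Hence
$$\Phi(x')\le(T+1)^2+(R+1)^2+50+9u'^2\le AL+\tfrac12Au' .$$
Since $\Psi$ has increased at every step,
$$-AL\le\Psi(x')\le AL-\tfrac12Au'+2AL\operatorname{Re}v' . \tag{5}$$
It follows that
$$0\le u'\le4L(1+\operatorname{Re}v').$$
This gives both $\operatorname{Re}v'\ge-1$ and $u'\le U$. If the stored approximation of $y'$ lies in $\Omega$, then $x'$ is good, and the induction is complete.

*The cost.* By (5), $\Psi$ stays between $-AL$ and $AL+K(T+1)$. So the algorithm stops after at most
$$2K(T+2)/c_1\le CL^2T^2$$
steps. Each new point is stored with a fixed polynomial number of bits, and the stored data determine an exact point of $Z$. Errors therefore do not accumulate. By Lemma 4 every step takes polynomial time, and the last point can be refined to $b$ bits.

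The arcs $x(s\tau)$, $0\le s\le1$, of the successive steps form a path in $Z$. At its end either $\tilde y\notin\Omega$, or $\tilde y\in\Omega$ and $|t|=e^{-\operatorname{Re}v/5}\le\varepsilon$. Since $2^{-d}\le\varepsilon$, undoing the change of variables gives the theorem. □

## 3. The Proofs for Sections 1B and 1C.

We use a simple way of making a starting point regular.

**Lemma.** *Let $Q$ be a polynomial of degree $k\ge1$ whose leading coefficient has modulus at least $\lambda$, and let $\theta>0$. Then $|Q(s)|\ge\lambda(\theta/2e)^k$ for one of the numbers $s=j\theta/k$, $0\le j\le k$.*

*Proof.* The $k$-th difference of $Q$ at these points has modulus at least $\lambda\,k!\,(\theta/k)^k\ge\lambda(\theta/e)^k$. It is at most $2^k$ times the largest value of $|Q|$ there. □

Since $2e<6$, approximate evaluation of $Q$ finds an $s\in[0,\theta]$ with $|Q(s)|\ge\lambda(\theta/6)^k$.

*Proof of Theorem B1.* Let $\theta=\varepsilon/(4R+2)$. Apply the lemma to the monic polynomial $\det\big(\frac{\partial F}{\partial y}(1,y_0)+sI\big)$. With the resulting $s$, put
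$$\widetilde F(t,y)=\tfrac13\big(F(t,y)-F(1,y_0)+s(y-y_0)\big).$$
This map satisfies $(*)$ and vanishes at $(1,y_0)$. Its Jacobian determinant in $y$ has modulus at least $(\theta/18)^n$ there.

Apply Theorem A to $\widetilde F$ with accuracy $\varepsilon/6$. Along the resulting path,
$$\|F-F(1,y_0)\|\le\theta(2R+1)=\varepsilon/2 .$$
Prolong the path by the segment from $(t,y)$ to $(t,\tilde y)$. In case (a), prolong it further to $(0,\tilde y)$. By Cauchy's estimates, $F$ has Lipschitz constant at most $2$ on the first segment and at most $1$ on the second. The additional change in $F$ is at most $\varepsilon/2$. □

*Proof of Theorem B2.* For $|\lambda|<1$ put $f_\lambda=f_0+\lambda(f_1-f_0)$. Then $\|f_\lambda\|\le3$, and
$$\|f_\lambda\|\ge(1-|\lambda|)\eta\quad\text{on }\partial\Omega .$$
Let $\lambda_j=1-(\frac34)^j$, and let $m$ be the least integer with $2(\frac34)^m\le\varepsilon/2$. For $j=0,\dots,m-1$ in turn, apply Theorem B1 to
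$$F(t,y)=\tfrac13f_\lambda(y),\qquad\lambda=\lambda_{j+1}+t(\lambda_j-\lambda_{j+1}),$$
starting from the preceding output. For $t\in\Delta$ we have $1-|\lambda|\ge\frac14(\frac34)^j$. Use each time the accuracy
$$\varepsilon'=\frac1{6m}\min\Big(\frac\varepsilon2,\ \frac\eta4\Big(\frac34\Big)^m\Big).$$

Along the concatenated path, $\|f_\lambda(y)\|\le3m\varepsilon'<(1-|\lambda|)\eta$. The path therefore never meets $\partial\Omega$. In particular no membership test can fail, and the tests may be omitted. The last point $y$ lies in $\Omega$ and satisfies
$$\|f_1(y)\|\le3m\varepsilon'+2\big(\tfrac34\big)^m\le\varepsilon.\qquad\square$$

*Proof of Theorem C.* If $k=0$, return $p$. Otherwise write
$$z=(z_0,z',z'')\in\mathbb C\times\mathbb C^k\times\mathbb C^\ell,$$
with the coordinates ordered so that the specified minor is $\det\partial h/\partial z''$. Put
$$\theta=\frac{2^{-D}\varepsilon}{m+3},\qquad q=\theta p .$$
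Since $X$ is a cone, $q\in X$. The minor at $q$ has modulus at least $\delta\theta^{\ell D}$.

Let $y=(z',z'')$ and $z_0=q_0+1-t$, and define
$$F(t,y)=\big(f(z)-f(q)+s(z'-q'),\ h(z)\big).$$
This vanishes at $t=1$, $y=(q',q'')$. The Jacobian determinant in $y$ at that point is a polynomial of degree $k$ in $s$, whose leading coefficient is the minor at $q$. By the lemma we find $s\in[0,\theta]$ for which it has modulus at least $\delta\theta^{\ell D}(\theta/6)^k$.

Let $\Omega$ be the open unit ball. On $\Delta\times\Omega^+$ we have $\|z\|\le6$, and so $\|F\|\le M=3m\,6^D$. Apply Theorem A to $F/M$ with accuracy $\frac14$. The logarithms of all the relevant bounds are of polynomial size. In case (a), the endpoint has $|z_0|\ge\frac34-\theta$. In case (b), it has $\|y\|\ge\frac34$. Either way $\|z\|\ge\frac12$.

Along the path, $h=0$ and $Dh$ has rank $\ell$. So the path lies in the smooth locus of $h^{-1}(0)$, where distinct irreducible components do not meet. It starts in $X$, and hence ends in $X$. At the endpoint,
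$$\|f(z)\|\le\|f(q)\|+\theta\|z'-q'\|\le(m+3)\theta .$$
By homogeneity, $\|f(z/\|z\|)\|\le2^D(m+3)\theta=\varepsilon$. □

*Proof of the Corollary.* Take for $h$ the $\ell=(m_1-r)(m_2-r)$ minors of order $r+1$ which contain the upper left $r\times r$ block. By Hadamard's inequality they are bounded by $1$ on the unit ball. Let $p$ have $r^{-1/2}I_r$ in that block and zeros elsewhere. The derivative of $h$ at $p$ with respect to the lower right block is $r^{-r/2}$ times the identity.

The matrices of rank at most $r$ form an irreducible variety of codimension $\ell$, which contains $p$ and lies in $h^{-1}(0)$. It is therefore $X$. Take for $f$ the $m_1m_2-\ell-1$ equations of $E$. Then $\|f(z)\|$ is the distance from $z$ to $E$, and Theorem C applies. □

## 4. Proof of Theorem D.

Since $F$ has no zero on $\Delta\times\partial\Omega$, its zero set in $\Delta\times\Omega$ projects properly to $\Delta$. We use the standard structure of such projections (see Chirka [1989]). The fibers are finite, every irreducible component covers $\Delta$, and the fibers counted with multiplicity vary continuously and have a constant cardinality $\mathcal D$. As the fiber over $1$ is regular, only countably many fibers contain a point where $\partial F/\partial y$ is singular. Away from these the projection is a covering.

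Put
$$\beta=1-\sigma,\qquad T_0=\Big\lceil20\log\frac2\varepsilon\Big\rceil+2,\qquad m=\Big\lceil T_0\log\frac2\beta\Big\rceil,\qquad S=\Big\lceil\frac{10m}\beta\Big\rceil,\qquad T=ST_0 .$$
Rescale $y$ as in section 2, but now let
$$G(v,y)=\tfrac1{16}F\big(e^{(S-v)/(10S)},\,y/2\big).$$
This is again holomorphic and bounded by $\frac1{16}$ for $\operatorname{Re}v>-3$. The starting point $x_0$ lies over $v=S$, and $\operatorname{Re}v\ge T/2$ implies $|t|\le\varepsilon/2$. Take $L=\lceil\log(32^n/\delta)\rceil$ and $U=LT$.

*An ideal experiment.* Run a plane Brownian motion from $S$ until it leaves the strip $0<\operatorname{Re}v<T$. Let $\mathcal E$ be the event that it leaves on the right. This has probability $S/T=1/T_0$. On $\mathcal E$, continue the path horizontally to $\operatorname{Re}v=+\infty$.

Almost surely the path avoids the countably many singular fibers. Its $\mathcal D$ lifts then match the zeros of $F(1,\cdot)$ bijectively with the zeros of $F(0,\cdot)$, repeated according to multiplicity. Take an infinite sequence of independent Brownian motions, independent also of $x_0$. Let $\zeta$ be the end of the lift from $x_0$ of the first one for which $\mathcal E$ holds. Since $x_0$ is uniform, (a) follows.

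*One trial of the algorithm.* Start from $x_0$. At a good point $x$, choose a dyadic radius $\rho'\le\frac32\rho$ so close to $\rho$ that the mean of $\Phi$ over $|\tau|=\rho'$ is at least $\Phi(x)+c_1/2$. By Lemma 3, an inverse polynomial relative error suffices. Move to $x(\rho'e^{i\vartheta})$ with $\vartheta$ uniform. The bits of $\vartheta/2\pi$ are drawn as they are needed, so $v$ is available to any precision and Lemma 4 applies.

The trial *fails* when $\operatorname{Re}v\le1$ and *succeeds* when $\operatorname{Re}v\ge T-1$. It is *abandoned* if $u>U$, or if the number of steps exceeds a bound $N_0$ chosen below. The path cannot cross $\partial\Omega$, so every point from which a step is taken is good.

Along the trial, $u$ is a nonnegative martingale with initial value at most $L$. It exceeds $U$ with probability at most $L/U=1/T$. Up to and including the last point, $0\le\Phi\le B$, where $B=C(T^2+R^2+U^2)$. Each step raises $\Phi$ by at least $c_1/2$ in conditional mean, so the expected number of steps is at most $2B/c_1$. Take $N_0=\lceil2BT/c_1\rceil$. By Markov's inequality, the trial is abandoned with probability at most $2/T$ in all.

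*The coupling.* Brownian motion started at the center of a disc leaves it at a uniform point of the boundary. By the strong Markov property, we may realize the successive values of $v$ as exit points of the Brownian motion of the ideal experiment. The branch is single valued on each disc, so the points of the trial lie on the lift of the Brownian path. The radii are less than $1$, so the trial ends before the motion leaves the strip.

Call the trial *exceptional* in the following three cases.

1. It is abandoned. This has probability at most $2/T$.
2. It fails, but $\mathcal E$ holds. This has probability at most $1/T$.
3. It succeeds, but the motion afterwards reaches $\operatorname{Re}v=T/2$ before $\operatorname{Re}v=T$. This has probability at most $2/T$.

The last two bounds are the gambler's ruin estimate for $\operatorname{Re}v$.

A trial which is not exceptional succeeds exactly when $\mathcal E$ holds. In that case the rest of the lift joins its endpoint to a zero of $F(0,\cdot)$, through zeros of $F$ with $|t|\le\varepsilon/2$. By Cauchy's estimate in $t$, we have $\|F(0,y)\|\le\varepsilon/2$ along this part of the lift. The stored approximation is within $\varepsilon/4$ of the endpoint, and $\|F(0,\cdot)\|\le\varepsilon$ on the segment between them.

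The algorithm runs $m$ independent trials from $x_0$ and returns the stored endpoint of the first success, or an arbitrary point if there is none. Its time is polynomial. Statement (b) holds unless one of the trials is exceptional or $\mathcal E$ occurs for none of the first $m$ motions. The probability of this is at most
$$\frac{5m}T+\Big(1-\frac1{T_0}\Big)^m\le\frac\beta2+\frac\beta2=1-\sigma.\qquad\square$$
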